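# Convergence of Model Predictive Path Integral Control via Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model Predictive Path Integral (MPPI) control optimizes a trajectory by repeatedly averaging sampled control sequences. Fazlyab, Sharifi, and Wang proved that, on a bounded feasible set, its exact Gaussian iteration decreases a free energy and approaches stationarity for step sizes below $2/L_\Sigma$, where $L_\Sigma$ is a curvature constant that they bound through the diameter of the set. This paper gives a shorter proof of that theorem, with the same constants, that uses neither a Hessian nor a Taylor expansion. One application of Jensen's inequality, as in expectation–maximization, gives descent for every step size in $(0,2)$. A tail estimate shows that $L_\Sigma\ge1$, so this guarantee contains the original one. It holds for every sampling covariance, and the threshold $2$ cannot be raised.

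## I. Introduction

Model Predictive Path Integral (MPPI) control [1] improves a nominal control sequence by sampling around it and moving toward a cost-weighted mean of the samples. It needs no derivatives of the dynamics or the cost. Fazlyab, Sharifi, and Wang [2] identified the exact Gaussian update as a preconditioned gradient step on a free energy. Their main result, [2, Theorem 2], gives descent and stationarity guarantees for general nonlinear problems with a bounded feasible set. Its proof computes the Hessian of the free energy, bounds its norm, derives a quadratic upper bound by Taylor's theorem, and applies a general theorem on gradient descent. Descent, however, needs only the quadratic upper bound, and the Gaussian density supplies one directly.

### A. Contributions

We prove [2, Theorem 2] in full from the ratio of two Gaussian densities. *First*, Jensen's inequality applied to this ratio gives descent, summability, and the $O(1/K)$ stationarity bound, with $1$ in place of $L_\Sigma$ (Theorem 1). This replaces the Hessian representation, its Gaussian specialization, and the Taylor lemma of [2]. *Second*, we show that $L_\Sigma\ge1$ on every bounded feasible set, which recovers the whole step-size range and all constants of the original statement (Theorem 2). *Third*, we show that every step size above $2$ diverges from distant initial points. From the argument of [2] we keep the gradient formula, the telescoping sum, and a one-line variance bound, all proved below.

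### B. Related Work

*Expectation–Maximization Perspective:* Our use of Jensen's inequality is the classical monotonicity argument for expectation–maximization (EM) [3], applied to reinforcement learning in [4]. The closest work is that of Wang, Sharifi, and Fazlyab [5], who identify unit-step MPPI as EM. Without a diameter condition, they prove a sufficient-increase inequality and obtain stationarity of limit points from EM convergence theory. After whitening, their Gaussian inequality is the case $\eta=L=1$ of (9) below. Their results do not treat other step sizes or the constant $L_\Sigma$, so they do not give [2, Theorem 2]. Non-asymptotic rates for EM in exponential families appear in [6].

*Bound Optimization Perspective:* Exact MPPI is Gaussian mean shift with a weight function in place of a data set. Mean shift is known to be a bound optimization method [7] and an EM algorithm [8], and over-relaxation of such methods is studied in [9]. Thus neither the quadratic bound nor the idea of relaxing the step is new. Our contribution is to combine them with the inequality $L_\Sigma\ge1$, which turns them into a complete proof of the theorem of [2].

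*Theoretical Analysis of MPPI:* Contraction for quadratic problems is proved in [10]. Semi-global convergence at low temperature, for costs with a unique global minimizer, is proved in [11]. These results concern the distance to a minimizer under additional assumptions, whereas we study stationarity of the free energy at any temperature.

### C. Notation

We write $\|x\|_A^2=x^\top Ax$ for $A\succ0$. Without a subscript, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. Probability, mean, variance, and covariance under a density $\rho$ are written $\mathbb P_\rho$, $\mathbb E_\rho$, $\operatorname{Var}_\rho$, and $\operatorname{Cov}_\rho$.

## II. Variational Formulation

### A. The Free-Energy Objective

Let $f_0(u)$ be the cost of a control sequence $u\in\mathbb R^m$, let $C\subseteq\mathbb R^m$ be the feasible set, and let $\tau>0$ be the temperature. These data define the weight
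$$
w(u):=e^{-f_0(u)/\tau}\,\mathbf 1_C(u).
$$

**Assumption 1.** The weight $w$ is measurable and $0<\int w(u)\,du<\infty$.

This covers the setting of [2], where $C$ is compact and $f_0$ is continuous. There, too, $C$ must have positive volume for the free energy to be finite.

For a family of bounded, strictly positive sampling densities $\pi_\theta$, define the partition function, the tilted density, and the free energy by
$$
Z(\theta):=\int\pi_\theta(u)w(u)\,du,\qquad
\rho_\theta:=\frac{\pi_\theta w}{Z(\theta)},\qquad
F(\theta):=-\tau\log Z(\theta).
\tag{1}
$$
Assumption 1 gives $0<Z(\theta)<\infty$.

### B. Changing the Sampling Distribution

The following lemma is the EM inequality [3], [5].

**Lemma 1.** Under Assumption 1, if $\log(\pi_{\theta'}/\pi_\theta)$ is $\rho_\theta$-integrable, then
$$
F(\theta')-F(\theta)
=-\tau\log\mathbb E_{\rho_\theta}\!\left[\frac{\pi_{\theta'}}{\pi_\theta}\right]
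\le-\tau\,\mathbb E_{\rho_\theta}\!\left[\log\frac{\pi_{\theta'}}{\pi_\theta}\right].
\tag{2}
$$

*Proof.* By (1), the first expectation equals $Z(\theta')/Z(\theta)$. The inequality is Jensen's. ∎

## III. Optimization over the Fixed-Covariance Gaussian Family

Fix $\Sigma\succ0$ and take $\pi_\mu(u)=\mathcal N(u;\mu,\Sigma)$, with $\mu\in\mathbb R^m$ as in [2]. The exact relaxed MPPI update with step size $\eta>0$ is
$$
\mu_{k+1}=\mu_k+\eta\,d(\mu_k),\qquad d(\mu):=\mathbb E_{\rho_\mu}[u]-\mu.
\tag{3}
$$
Classical MPPI corresponds to $\eta=1$.

Both $\pi_\mu(u)$ and $\nabla_\mu\pi_\mu(u)=\Sigma^{-1}(u-\mu)\pi_\mu(u)$ are bounded uniformly in $(u,\mu)$, and $w$ is integrable. Hence $F_\star:=\inf_\mu F(\mu)$ is finite, $d(\mu)$ is well defined, and $Z$ can be differentiated under the integral. With the preconditioner $P:=\Sigma/\tau$, this gives
$$
\nabla F(\mu)=-\tau\Sigma^{-1}d(\mu),\qquad
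\|\nabla F(\mu)\|_P^2=\tau\|d(\mu)\|_{\Sigma^{-1}}^2.
\tag{4}
$$
Thus (3) is the gradient step $\mu_{k+1}=\mu_k-\eta P\nabla F(\mu_k)$.

The only other property of the Gaussian that we need follows by expanding the square:
$$
\log\frac{\pi_{\mu+h}(u)}{\pi_\mu(u)}
=h^\top\Sigma^{-1}(u-\mu)-\tfrac12\|h\|_{\Sigma^{-1}}^2.
\tag{5}
$$

The theorem of [2] is stated in terms of the constants
$$
L_\Sigma:=\sup_{\mu\in\mathbb R^m}\left\|I-\Sigma^{-1/2}\operatorname{Cov}_{\rho_\mu}(u)\,\Sigma^{-1/2}\right\|
\tag{6}
$$
and
$$
D_{\Sigma^{-1}}:=\sup_{u,v\in C}\|u-v\|_{\Sigma^{-1}}.
\tag{7}
$$

### A. Convergence Analysis

We first prove convergence without reference to either constant.

**Theorem 1.** Let Assumption 1 hold, let $L\ge1$ be any number, and let
$$
0<\eta<\frac2L,\qquad c:=\eta\Big(1-\frac{\eta L}{2}\Big).
\tag{8}
$$
From any $\mu_0$, the iterates (3) have the following properties.

1. **Descent:** for all $k\ge0$,
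$$
F(\mu_{k+1})\le F(\mu_k)-c\,\|\nabla F(\mu_k)\|_P^2.
\tag{9}
$$

2. **Summability:**
$$
\sum_{k=0}^\infty\|\nabla F(\mu_k)\|_P^2\le\frac{F(\mu_0)-F_\star}{c}.
\tag{10}
$$

3. **Stationarity:** $\|\nabla F(\mu_k)\|_P\to0$, and for all $K\ge1$,
$$
\min_{0\le k<K}\|\nabla F(\mu_k)\|_P^2\le\frac{F(\mu_0)-F_\star}{Kc}.
\tag{11}
$$

*Proof.* Write $d=d(\mu_k)$ and insert (5), with $h=\eta d$, into (2). Since $u-\mu_k$ has mean $d$ under $\rho_{\mu_k}$,
$$
F(\mu_{k+1})-F(\mu_k)\le-\Big(\eta-\frac{\eta^2}{2}\Big)\,\tau\|d\|_{\Sigma^{-1}}^2.
$$
By (4) and $L\ge1$, this implies (9). Summing (9) over $k$ and using $F\ge F_\star$ gives (10). The terms of this convergent series tend to zero, and the least of the first $K$ terms is at most their average, which gives (11). ∎

The next statement is [2, Theorem 2], with the lower bound in (12) added.

**Theorem 2.** Let Assumption 1 hold and let $C$ be bounded. Then
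$$
1\le L_\Sigma\le\max\Big\{1,\ \frac{D_{\Sigma^{-1}}^2}{4}-1\Big\}.
\tag{12}
$$
Hence all conclusions of Theorem 1 hold with $L=L_\Sigma$ for every $0<\eta<2/L_\Sigma$.

*Proof.* Write $D=D_{\Sigma^{-1}}$. For a unit vector $x$, put $Y=x^\top\Sigma^{-1/2}u$. The matrix in (6) is symmetric, so
$$
L_\Sigma=\sup_{\mu,\ \|x\|=1}\big|1-\operatorname{Var}_{\rho_\mu}(Y)\big|.
$$
Let $a$ and $b$ be the essential infimum and supremum of $Y$ under $w(u)\,du$. Then $b-a\le D$, and the upper bound follows from Popoviciu's variance inequality,
$$
0\le\operatorname{Var}_{\rho_\mu}(Y)\le\mathbb E_{\rho_\mu}\Big[\Big(Y-\frac{a+b}2\Big)^2\Big]\le\frac{D^2}{4}.
$$

For the lower bound, move the mean along $\nu_t=t\Sigma^{1/2}x$, $t>0$. By (5), $\rho_{\nu_t}\propto e^{tY}\rho_0$, so $Y$ concentrates at $b$, as in Laplace's method. Precisely, for $\varepsilon>0$ we have $p:=\mathbb P_{\rho_0}(Y>b-\varepsilon)>0$, and splitting at $Y=b-2\varepsilon$ gives
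$$
\operatorname{Var}_{\rho_{\nu_t}}(Y)
\le\frac{\mathbb E_{\rho_0}[(b-Y)^2e^{tY}]}{\mathbb E_{\rho_0}[e^{tY}]}
\le4\varepsilon^2+\frac{D^2e^{t(b-2\varepsilon)}}{p\,e^{t(b-\varepsilon)}}.
$$
Letting $t\to\infty$ and then $\varepsilon\to0$ shows that the variance tends to zero. Therefore $L_\Sigma\ge1$, and Theorem 1 applies with $L=L_\Sigma$. ∎

### B. Implications for the Step Size

*Unit step size:* Taking $L=\eta=1$ in Theorem 1 gives
$$
\min_{0\le k<K}\|\nabla F(\mu_k)\|_P^2\le\frac{2\,(F(\mu_0)-F_\star)}{K}
$$
for every $\Sigma\succ0$ and $\tau>0$. The sufficient condition $D_{\Sigma^{-1}}^2<12$ of [2] can therefore be dropped, in agreement with [5].

*Step sizes above two:* Let $C$ be bounded and $\eta>2$. Fix $v\in C$, and put $D=D_{\Sigma^{-1}}$ and $r_k=\|\mu_k-v\|_{\Sigma^{-1}}$. Since $\|\mathbb E_{\rho_\mu}[u]-v\|_{\Sigma^{-1}}\le D$, the update (3) gives $r_{k+1}\ge(\eta-1)r_k-\eta D$. Equivalently,
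$$
r_{k+1}-R\ge(\eta-1)(r_k-R),\qquad R:=\frac{\eta D}{\eta-2}.
$$
If $r_0>R$, then $r_k\to\infty$ and $\|\nabla F(\mu_k)\|_P\ge\sqrt\tau\,(r_k-D)\to\infty$. So the threshold $2$ cannot be raised for any problem with a bounded feasible set.

**Remark 1.** A constant below $1$ can arise if the supremum in (6) is restricted to a subset of means, or if $C$ is unbounded. For example, the values $L_\Sigma<1$ in the linear-quadratic experiment of [2] are computed from the untruncated tilted density. The Appendix covers these variants. It is not used in the proofs above.

## IV. Conclusion

We derived the convergence theorem of [2] from the Gaussian density ratio. Jensen's inequality gives descent with constant $1$, and concentration of the tilted density shows that $L_\Sigma$ is never smaller on a bounded feasible set. The proof takes no second derivatives and yields the step-size interval $(0,2)$ for every covariance and temperature. Like the original theorem, it concerns exact expectations and a fixed open-loop problem.

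## References

[1] G. Williams et al., "Information theoretic MPC for model-based reinforcement learning," *IEEE ICRA*, pp. 1714–1721, 2017.

[2] M. Fazlyab, S. Sharifi, and J. Wang, "Model predictive path integral control as preconditioned gradient descent," *IEEE Control Systems Letters*, vol. 10, pp. 2089–2094, 2026. arXiv:2603.24489.

[3] A. P. Dempster, N. M. Laird, and D. B. Rubin, "Maximum likelihood from incomplete data via the EM algorithm," *J. Royal Statistical Society B*, vol. 39, no. 1, 1977.

[4] P. Dayan and G. E. Hinton, "Using expectation-maximization for reinforcement learning," *Neural Computation*, vol. 9, no. 2, pp. 271–278, 1997.

[5] J. Wang, S. Sharifi, and M. Fazlyab, "Generalized model predictive path integral control as expectation–maximization," arXiv:2606.00317, 2026.

[6] F. Kunstner, R. Kumar, and M. Schmidt, "Homeomorphic-invariance of EM: Non-asymptotic convergence in KL divergence for exponential families via mirror descent," arXiv:2011.01170, 2020.

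[7] M. Fashing and C. Tomasi, "Mean shift is a bound optimization," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 27, no. 3, 2005.

[8] M. Á. Carreira-Perpiñán, "Gaussian mean-shift is an EM algorithm," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 29, no. 5, 2007.

[9] R. Salakhutdinov and S. Roweis, "Adaptive overrelaxed bound optimization methods," *ICML*, 2003.

[10] Z. Yi et al., "CoVO-MPC: Theoretical analysis of sampling-based MPC and optimal covariance design," *L4DC*, pp. 1122–1135, 2024.

[11] C. Fiedler and G. Borghi, "Semi-global convergence and finite-sample error bounds for model predictive path integral control," arXiv:2611.26406, 2026.

## Appendix

### Restricted Parameter Sets

Let Assumption 1 hold, and suppose that the iterates stay in a convex set $\Theta$. (The Taylor argument of [2] also needs the segments between iterates to lie in the parameter set.) Let $L$ be the supremum in (6) over $\Theta$, assumed finite, and let $F_\star=\inf_\Theta F$. For bounded $C$, the upper bound in (12) still holds because $L\le L_\Sigma$.

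If $L\ge1$, the proof of Theorem 1 applies unchanged. If $L<1$, we use a one-dimensional form of the argument of [2]. Put
$$
d=d(\mu_k),\qquad G=\|\nabla F(\mu_k)\|_P^2,\qquad X=d^\top\Sigma^{-1}(u-\mu_k).
$$
The equality in (2), with (4) and (5), gives
$$
\varphi(t):=F(\mu_k+td)-F(\mu_k)=\tfrac12t^2G-\tau\log\mathbb E_{\rho_{\mu_k}}[e^{tX}].
$$
This moment generating function is finite for all $t$, so it can be differentiated under the expectation. Hence $\varphi'(0)=-G$ and, for $0\le t\le\eta$,
$$
\varphi''(t)=\tau\Big(\|d\|_{\Sigma^{-1}}^2-\operatorname{Var}_{\rho_{\mu_k+td}}(X)\Big)\le LG.
$$
Integrating twice yields $\varphi(\eta)\le-\eta(1-\eta L/2)G$, which is (9). For $0<\eta<2/L$, the other conclusions follow by summation as before.

The same integration gives the standard gradient descent result [2, Theorem 1] for a general family and any $P\succ0$, with $F$ bounded below. Along the direction $d=-P\nabla F$ one again has $\varphi'(0)=-G$, and the hypothesis $\|P^{1/2}\nabla^2F\,P^{1/2}\|\le L$ of that theorem gives $\varphi''\le LG$ directly.
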